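# Equivalence of Test-free Scalar Loop Schemas is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compiler optimizations are often verified on program schemas, whose statements are opaque apart from the variables that they read and write. We show that equivalence of such schemas is undecidable even without conditionals, arrays or data-dependent control. It suffices to have four scalar variables, one uninterpreted binary operation, copy assignments, and for-loops nested four deep, each bounded by an input parameter or an enclosing counter. With more variables and deeper nests, every predicate of bounded arithmetic is the exact correctness condition of some transformation.

When loop bounds may be polynomials with natural coefficients, we find the exact threshold: equivalence is undecidable at nesting depth two and decidable at depth one. The decision procedure rests on a periodicity theorem for counterexamples, which holds at every depth provided that no bound mentions a counter.

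## 1 Introduction

A compiler that knows two variables to be equal may use either in place of the other. Consider the program in Figure 1, where `g` is an unknown operation. For which `n` are `x` and `y` equal at the end, whatever `g` and the initial values are?

```
for i < n do {
  u := x;
  for j < n do               u := g(u, x);
  for j < i do for l < i do  u := g(u, y);
  v := x;
  for j < i do for l < i do  v := g(v, x);
  for j < n do               v := g(v, y);
  x := u;  y := v
}
```

*Figure 1. A loop nest without tests. Counters start at 0.*

The program never inspects its data, and its control flow is affine. Nevertheless, the answer is that n must be one of 4, 9, 16, 25, …. An iteration with i² = n makes `x` and `y` equal, and every other iteration preserves their equality or inequality as symbolic terms.

Ciobâcă, Lucanu and Buruiană [5] prove loop optimizations correct by replacing statements with uninterpreted functions of their read-sets, as the tool CORK [14] also does. Their method needs user-supplied invariants, called circularities, and they give evidence that the search for these could be automated. Three of their benchmarks are verified only under an upper bound on a loop limit. This raises two questions. Is there a complete algorithm, at least for counted loops around opaque statements? And does verification up to some computable limit suffice?

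The classical undecidability proofs do not answer these questions, because they use tests on data [15], loop bounds computed by the program [6, 18], or arrays [2]. The obvious appeal to Hilbert's tenth problem also fails. Two loop nests can apply an operation p(n) and q(n) times, for polynomials p and q, but they are then equivalent just when p and q are the same polynomial. A reduction needs programs that *agree* when p(n) and q(n) *differ*.

*Our solution.* We answer both questions negatively. We represent a truth value by whether two variables hold the same term. The loop body of Figure 1 takes the disjunction of this truth value with a polynomial equation, without testing either. A loop around it is a bounded existential quantifier, and such quantifiers can express p(n) ≠ q(n).

*Contributions.*

1. Every predicate of bounded arithmetic is the exact correctness condition of a transformation between test-free scalar loop nests, in which each bound is a single variable (Theorem 1).
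2. Equivalence of these nests is Π⁰₁-complete, already with four data variables and depth four. With polynomial bounds, depth two suffices (Theorem 2).
3. If the operation is assumed commutative, undecidability holds at depth two with parameters as the only bounds (Theorem 3).
4. For free operations and bounds that mention no counter, counterexamples repeat periodically above an explicit threshold (Theorem 4). This gives decidability at depth one for polynomial bounds with natural coefficients (Theorem 5).

For free operations and affine bounds, we do not settle depths two and three.

*Organization.* Section 2 defines loop schemas and Section 3 encodes arithmetic in them. Section 4 gives the undecidability results and Section 5 the positive ones. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendix A.

## 2 Loop Schemas

There are two kinds of variables. *Data variables* are the targets of assignments. *Integer variables* range over ℕ and are never assigned; they are the *parameters* n = (n₁, …, n_r) and the loop *counters*. A *schema* S is a finite sequence of instructions I, where

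> I ::= x := t | for i < e do S
>
> t ::= x | f(t, …, t) | ⟨h⟩.

Here x is a data variable and f is a function symbol. The *bound* e is a polynomial with coefficients in ℕ, and h is a polynomial with coefficients in ℤ. Both may mention the parameters and the counters of enclosing loops. The *numeral* ⟨h⟩ lets a statement read integer variables. A loop runs its body for i = 0, …, e − 1.

The *depth* of a schema is the maximal nesting of its loops. A schema is

- *plain* if it has no numerals and each bound is a single integer variable;
- *rectangular* if no bound mentions a counter.

Figure 1 is plain, has depth three, and is not rectangular.

An *interpretation* assigns a total function on ℤ to each function symbol and an initial integer to each data variable.

**Definition 1 (Equivalence).** The *correctness set* Eq(P, Q) consists of those n ∈ ℕʳ for which P and Q end with the same values of all data variables under every interpretation. The schemas are *equivalent* if Eq(P, Q) = ℕʳ.

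A schema can also be run symbolically. Each data variable starts with its own name, function symbols build terms, and a numeral yields an integer constant. We write P[n] for the resulting tuple of terms. The following lemma is the usual Herbrand principle.

**Lemma 1.** n ∈ Eq(P, Q) if and only if P[n] = Q[n].

In [5], an opaque statement updates each variable of its write-set with an uninterpreted function of its read-set. Such statements can be written as schemas, using temporaries if needed.

Conversely, the schemas that we construct for Theorems 1 and 2 need only one opaque statement T, with read-set {s, t} and write-set {s}, where s and t are two additional variables. An assignment `z := g(z1, z2)` becomes `s := z1; t := z2; T; z := s`. These lower bounds therefore apply to the schemas of [5].

## 3 Encoding Bounded Arithmetic

Fix a binary symbol g and two data variables x and y. From now on, runs are symbolic and equality of values means identity of terms.

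**Definition 2 (Implementation).** A schema S *implements* an arithmetic formula φ if the following holds for all values of the free integer variables and all terms initially stored in the data variables:

> x = y after S ⟺ (x = y before S) or φ.

Let p be a polynomial over ℕ, written as a sum of monomials with coefficient one. We write `repeat p do A` for the sequence that contains, for each monomial w₁⋯w_d, a nest of d loops with bounds w₁, …, w_d around A. It executes A exactly p times and adds deg p levels of nesting.

For two such polynomials, Gate(p, q) is the following plain schema:

```
u := x;  repeat p do u := g(u, x);  repeat q do u := g(u, y);
v := x;  repeat q do v := g(v, x);  repeat p do v := g(v, y);
x := u;  y := v
```

It builds two lists of the same length p + q, each consisting of copies of x followed by copies of y. The place where a list switches from x to y is visible only if x ≠ y.

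**Lemma 2 (Gate).** Gate(p, q) implements p = q.

Gates can be combined by the rules of Figure 2.

```
φ ∨ ψ       Sφ; Sψ

∃i<w. φ     for i < w do Sφ

φ ∧ ψ       x0 := x; y0 := y;  Sφ;  x1 := x; y1 := y;
            x := x0; y := y0;  Sψ;  x := g(x1, x); y := g(y1, y)

∀i<w. φ     x0 := x; y0 := y; x1 := x; y1 := x;
            for i < w do { x := x0; y := y0;  Sφ;
                           x1 := g(x1, x); y1 := g(y1, y) };
            x := x1; y := y1
```

*Figure 2. Combining implementations. The variables x0, y0, x1, y1 do not occur in Sφ or Sψ.*

**Lemma 3 (Connectives).** If Sφ and Sψ implement φ and ψ, then each schema in Figure 2 implements the formula beside it.

A formula of *bounded arithmetic* is built from atoms p = q and p < q by ¬, ∧, ∨ and quantifiers ∃j < e and ∀j < e. Here p, q and e are polynomials over ℕ, and j does not occur in e.

**Theorem 1 (Expressiveness).** From a formula φ(n) of bounded arithmetic one can compute a plain schema S over the single symbol g such that

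> Eq(S, (S; x := y)) = { n : φ(n) }.

**Example 1.** Take φ(n) to be 1 < n ∧ ∀i < n. ∀j < n. ij ≠ n. The final assignment of `S; x := y` may then be deleted exactly when n is prime.

## 4 Undecidability of Equivalence

Disjunction and existential quantification need no new data variables, and they are enough for undecidability.

**Theorem 2 (Undecidability).** Over one binary function symbol, equivalence is Π⁰₁-complete for each of the following classes:

1. plain schemas with four data variables and depth at most four;
2. schemas with polynomial bounds, no numerals, four data variables and depth at most two;
3. plain schemas with one parameter, whose depth and number of data variables are bounded by a suitable absolute constant.

In case 3, hardness holds for pairs that disagree on at most one parameter value.

**Example 2.** The disequation n₁n₂ ≠ n₃ is equivalent to

> (∃i < n₃. n₁n₂ = i) ∨ (∃i < n₁. ∃j < n₂. n₃ = i·n₂ + j).

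The second disjunct needs two loops for its quantifiers and two for its quadratic gate. This is the origin of depth four.

**Corollary 1.** For plain schemas of depth at most four:

1. There is no computable function B such that agreement of P and Q for all parameter values up to B(P, Q) implies their equivalence.
2. Every sound proof system whose theorems are recursively enumerable misses some valid equivalence.
3. For each of the following transformations, it is undecidable whether applying it at a given place preserves equivalence: swapping two adjacent assignments, loop fission or fusion, and loop interchange.

Item 2 covers any sound circularity-based calculus whose side conditions are discharged by an algorithm, however the circularities are chosen.

The construction above uses counters as bounds of inner loops. This becomes unnecessary if the validator may use commutativity of the operation.

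**Theorem 3 (A commutative operation).** If interpretations are restricted to those in which g is commutative, then equivalence is Π⁰₁-complete for plain rectangular schemas over g with six data variables and depth at most two.

## 5 Rectangular Loops

We return to unrestricted interpretations. Theorem 2 produces transformations that fail for a single, arbitrarily large input. We now show that this requires a bound that mentions a counter.

Let k ≥ 1 be the number of data variables. Two vectors a, b ∈ ℕʳ lie in the same *cell* if, for each j, either a_j = b_j or both are at least k. There are (k + 1)ʳ cells.

**Theorem 4 (Periodicity).** Let P and Q be rectangular schemas of any depth, and let a ∉ Eq(P, Q). There is an L ≥ 1 such that b ∉ Eq(P, Q) for every b in the cell of a with b ≡ a (mod L).

In particular, a rectangular transformation that fails for one input with all parameters at least k fails on a set of positive lower density.

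**Example 3.** The threshold k cannot be lowered. Take the body `x1 := x2; …; x(k−1) := xk; xk := c`, where c is a constant symbol. Running it n times and running it n + 1 times give different results exactly when n < k.

Periodicity lets us move a counterexample to a region where any given polynomials have known signs. We use this to avoid solving polynomial inequalities over the integers.

**Theorem 5 (Depth one).** Equivalence is decidable for schemas of depth at most one, with arbitrary assignments and numerals, and with bounds that are polynomials over ℕ.

Hence the depth in case 2 of Theorem 2 is optimal.

## 6 Related Work

• *Optimization correctness.* PEC [11], CORK [14] and the method of [5] are sound techniques for verifying transformations on schemas. We take the model and the motivating questions from [5]. Our results limit what any such technique can achieve in general; they do not affect the particular optimizations proved there.

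• *Program schemas.* Luckham, Park and Paterson [15] proved equivalence undecidable for schemas with uninterpreted tests. Mathur, Madhusudan and Viswanathan [16] recover decidable verification for coherent programs. Meyer and Ritchie [18] proved undecidability for LOOP programs, and Constable and Muchnick [6] for schematic versions of them. There, values computed by the program control the loops. Leitsch and Lolić [12] use LOOP programs to show that unification of primitive recursive term schemas is undecidable. In our schemas, no assigned value ever influences control.

• *Affine programs.* The closest negative result is by Barthou, Feautrier and Redon [2], who proved equivalence undecidable for systems of affine recurrence equations. Verdoolaege, Janssens and Bruynooghe [20] give an incomplete checker for static affine programs. Those models have arrays, so they can keep unboundedly many values alive. Plain schemas are static affine programs without arrays, and Theorem 2 shows that four stored values are enough.

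• *Herbrand equalities.* If loops are abstracted to nondeterministic iteration, a given equality between variables can be checked in polynomial time [9]. Theorem 2 shows that taking affine trip counts into account makes this question undecidable.

• *Techniques.* Boiret, Piórkowski and Schmude [3] simulate a guard by a product ∏(c − j) in automata with polynomial registers. Xiao and Sun [21] adapt this device to prove undecidability of equivalence for higher-order recursion schemes. Our chain of gates plays the role of such a product, but uses only first-order assignments over a free operation. The gadget in Theorem 3 is the familiar OR construction for graph isomorphism; see [4].

For Theorem 4, interpreting unknown operations by matrices follows Gulwani and Necula [8]. The use of Amitsur's division algebra to control block matrices is familiar from noncommutative rank [10]. Lewis [13], extending work of Paterson, used Presburger arithmetic to decide equivalence of schemas with nonintersecting loops. The first step in the proof of Theorem 5 is a variant of his approach, and the later steps handle polynomial bounds and numerals.

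## 7 Conclusion and Future Work

Equivalence of loop schemas is undecidable even when their control is affine and independent of the data, and their memory consists of four scalars. Consequently, neither invariant generation nor verification up to a computable limit can give a complete validator for this class.

Our results leave open the affine case at depths two and three. Our reductions also use copy assignments, or equivalently apply one operation to varying tuples of variables. It would be interesting to know what happens when every statement is opaque, with a fixed read-set and write-set, and copies are forbidden.

## References

1. S. A. Amitsur. The T-ideals of the free ring. *J. London Math. Soc.* 30, 1955. See also L. H. Rowen, *Polynomial Identities in Ring Theory*, Academic Press, 1980, §3.2.
2. D. Barthou, P. Feautrier, X. Redon. On the equivalence of two systems of affine recurrence equations. Euro-Par 2002.
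3. A. Boiret, R. Piórkowski, J. Schmude. Reducing transducer equivalence to register automata problems solved by "Hilbert method". FSTTCS 2018.
4. R. Chang, J. Kadin. On computing Boolean connectives of characteristic functions. *Math. Systems Theory* 28, 1995.
5. Ș. Ciobâcă, D. Lucanu, A. S. Buruiană. Operationally-based program equivalence proofs using LCTRSs. arXiv preprint, January 2020.
6. R. L. Constable, S. S. Muchnick. Subrecursive program schemata I & II. STOC 1972.
7. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
8. S. Gulwani, G. C. Necula. Global value numbering using random interpretation. POPL 2004.
9. S. Gulwani, G. C. Necula. A polynomial-time algorithm for global value numbering. SAS 2004.
10. G. Ivanyos, Y. Qiao, K. V. Subrahmanyam. Non-commutative Edmonds' problem and matrix semi-invariants. *Comput. Complexity* 26, 2017.
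11. S. Kundu, Z. Tatlock, S. Lerner. Proving optimizations correct using parameterized program equivalence. PLDI 2009.
12. A. Leitsch, A. Lolić. Herbrand's theorem in refutation schemata. arXiv:2402.13905, 2024.
13. H. R. Lewis. The equivalence problem for program schemata with nonintersecting loops. POPL 1977.
14. N. P. Lopes, J. Monteiro. Automatic equivalence checking of programs with uninterpreted functions and integer arithmetic. *STTT* 18, 2016.
15. D. C. Luckham, D. M. R. Park, M. S. Paterson. On formalised computer programs. *JCSS* 4, 1970.
16. U. Mathur, P. Madhusudan, M. Viswanathan. Decidable verification of uninterpreted programs. POPL 2019.
17. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
18. A. R. Meyer, D. M. Ritchie. The complexity of loop programs. ACM National Conference, 1967.
19. R. J. Parikh. On context-free languages. *JACM* 13, 1966.
20. S. Verdoolaege, G. Janssens, M. Bruynooghe. Equivalence checking of static affine programs using widening to handle recurrences. *TOPLAS* 34, 2012.
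21. M. Xiao, Y. Sun. Tree equivalence of higher-order recursion schemes is undecidable. arXiv:2610.39678, 2026.

## Appendix A. Proofs

### A.1 Encoding arithmetic

**Proof of Lemma 1.** A concrete run computes the values of the terms in the symbolic run. So equal terms give equal results.

Conversely, suppose that some variable ends with different terms s and t. Number the subterms of s and t injectively by integers, giving each integer constant its own value. Initialize each variable that occurs in s or t to its number. For each subterm f(t₁, …, t_d), let f send the numbers of t₁, …, t_d to the number of that subterm. Set all remaining values to 0. By induction each subterm evaluates to its number, so s and t evaluate differently. ∎

**Proof of Lemma 2.** Let X and Y be the initial values of x and y. For a word W = W₁⋯W_m whose letters are terms, put

> [W] = g(⋯g(g(X, W₁), W₂)⋯, W_m).

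For words of equal length, [W] = [W′] holds exactly when W = W′, as one sees by removing the outermost g repeatedly.

The gate ends with x = [XᵖY^q] and y = [X^qYᵖ]. These are equal if X = Y or p = q. Otherwise assume, by symmetry, that p < q. Letter p + 1 is then Y in the first word and X in the second, so the results differ. ∎

**Proof of Lemma 3.** Let E be the statement that x = y initially.

After Sφ; Sψ, equality holds exactly when (E ∨ φ) ∨ ψ. Likewise, by induction on m, equality holds after m iterations of Sφ exactly when E ∨ ∃i < m. φ(i).

In the schema for conjunction, both subschemas start from the initial values of x and y, and neither changes x0, y0, x1 or y1. The final terms are equal exactly when both pairs of results are equal. This is (E ∨ φ) ∧ (E ∨ ψ), which is E ∨ (φ ∧ ψ).

In the last schema, x1 = y1 holds before the loop. After m iterations it holds exactly when ∀i < m. (E ∨ φ(i)), which is E ∨ ∀i < m. φ(i). ∎

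**Proof of Theorem 1.** Push negations to the atoms. Replace p ≠ q by p < q ∨ q < p, and ¬(p < q) by q < p + 1. Then replace each p < q by ∃j < q. p = j, with j fresh. The formula now has no negation, and all its atoms are equations.

Next we make each quantifier bound a single variable. For a monomial μ = w₁⋯w_d and fresh variables i₁, …, i_d, put

> ρ_μ = i₁w₂⋯w_d + i₂w₃⋯w_d + ⋯ + i_d.

By mixed-radix notation, as i₁ < w₁, …, i_d < w_d vary, ρ_μ takes exactly the values 0, …, μ − 1. This includes the case μ = 0, where there are no values, and the case d = 0, where ρ_μ = 0.

Write a bound as e = μ₁ + ⋯ + μ_s, with monomials of coefficient one. Then ∃j < e. ψ(j) is equivalent to the disjunction, over t = 1, …, s, of

> ∃i₁ < w₁ … ∃i_d < w_d. ψ(μ₁ + ⋯ + μ_{t−1} + ρ_{μ_t}),  (1)

where μ_t = w₁⋯w_d. Universal quantifiers are treated dually. We read an empty disjunction as 0 = 1 and an empty conjunction as 0 = 0.

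Substituting a polynomial over ℕ for j keeps all coefficients natural and does not change the number of connectives and quantifiers in ψ. By induction on this number, all bounds can therefore be reduced to variables.

Lemmas 2 and 3 now give a plain schema S that implements φ. A symbolic run starts with x ≠ y, so it ends with x = y exactly when φ(n) holds. This is also exactly when appending x := y leaves the final state unchanged. Lemma 1 concludes the proof. ∎

Note that the depth of S is at most the quantifier depth of the translated formula plus the largest degree of its atoms.

### A.2 Undecidability

We use the Davis–Putnam–Robinson–Matiyasevich theorem [17] in the following form. There are polynomials p, q ∈ ℕ[a, m₁, …, m_r], with r ≥ 1, for which

> K = { a ∈ ℕ : ∃m ∈ ℕʳ. p(a, m) = q(a, m) }

is Σ⁰₁-complete. By naming subexpressions with new unknowns, solvability over ℕ is also Σ⁰₁-complete for finite systems of equations p_t = q_t with natural coefficients and degree at most two.

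**Proof of Theorem 2.** For each n, the tuples P[n] and Q[n] are computable. So equivalence is in Π⁰₁. For hardness, we construct in each case a schema S that implements a formula φ. As in Theorem 1, S is equivalent to (S; x := y) exactly when φ holds for all parameter values.

*Case 1.* Given a quadratic system, take its unknowns as parameters and let

> φ = ⋁_t ( (∃j < q_t. p_t = j) ∨ (∃j < p_t. q_t = j) ).  (2)

This formula holds for all parameter values exactly when the system has no solution.

Apply (1). Every monomial has degree at most two, so φ becomes a disjunction of formulas with at most two existential quantifiers, each bounded by a variable, followed by an equation of degree at most two. The implementation has depth at most four. It uses only gates and the first two rules of Figure 2, so its data variables are x, y, u and v.

*Case 2.* Implement (2) directly. Each quantifier becomes one loop with a polynomial bound, and so does each `repeat` in a gate. The proofs of Lemmas 2 and 3 are unchanged, and the depth is two.

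*Case 3.* For a number a, put

> H_a(n) = ∃m₁ < n … ∃m_r < n. p(a, m) = q(a, m),
>
> φ_a(n) = H_a(n) ∨ ¬H_a(n + 1).

The formula H_a(0) is false, and H_a(n) implies H_a(n + 1). Hence φ_a fails for exactly one n if a ∈ K, and for no n otherwise.

Let D ≥ 1 bound the degrees of p and q. The translation of φ_a has quantifier depth at most r + D and atoms of degree at most D. So the schema has depth at most r + 2D.

Conjunctions and universal quantifiers arise only from the r quantifiers of ¬H_a(n + 1), because a disequation is translated using only ∨ and ∃. Their number is independent of a. The number of data variables is therefore bounded independently of a. ∎

**Proof of Corollary 1.** A function B as in item 1 would decide equivalence by finitely many symbolic runs. A sound and complete system as in item 2 would make a Π⁰₁-complete set recursively enumerable.

For item 3, take S from case 1 above, a new data variable z and a new parameter m. Let A be `z := g(z, x)` and let A′ be `z := g(z, y)`. Append to S one of the following fragments:

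- `A; A′`, to be swapped;
- `for i < m do { A; A′ }`, to be split into two loops;
- `for i < m do for j < m do { for l < i do A; for l < j do A′ }`, whose outer two loops are to be interchanged.

In each case, the fragment and its transform extend z by two words over {x, y} of equal length. They therefore agree when S ends with x = y. For m = 2 the pairs of words are xy and yx, xyxy and xxyy, and yxxy and xyxy. So they disagree when S ends with x ≠ y. The transformation is thus correct exactly when the quadratic system is unsolvable. ∎

**Proof of Theorem 3.** Lemma 1 remains true with terms taken modulo commutativity. In its proof one numbers the equivalence classes of subterms and defines g symmetrically. This gives membership in Π⁰₁.

Modulo commutativity, g(s, t) = g(s′, t′) holds exactly when the multisets {s, t} and {s′, t′} are equal. Let Or be the schema

```
u := g(g(x, c), g(y, d));  y := g(g(x, d), g(y, c));  x := u
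```

If initially x = y or c = d, the two new terms are equal. Conversely, if they are equal, then g(x, c) equals g(x, d) or g(y, c), which gives c = d or x = y.

Let o be a sixth variable that is never assigned. The terms o₀ = o and o_{j+1} = g(o_j, o) have different sizes, so they are pairwise distinct. Consider

```
c := o;  repeat p do c := g(c, o);
d := o;  repeat q do { Or; d := g(d, o) }
```

Execution number j of Or, counted from 0, sees c = o_p and d = o_j. So this schema implements ∃j < q. p = j modulo commutativity.

If p and q are polynomials of degree at most two in the parameters, the schema is plain, rectangular and of depth at most two. A sequence of such schemas implements (2). ∎

### A.3 Periodicity

We use Amitsur's theorem [1] in the following form. Take finitely many m × m matrices whose entries are distinct commuting indeterminates ξ. The ℚ-algebra that they generate is contained in a division subring of M_m(ℚ(ξ)).

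**Proof of Theorem 4.** Let s ≠ t be the values of some variable in P[a] and Q[a]. We construct a finite algebra that distinguishes s and t, and in which both schemas behave periodically.

*Step 1: a linear interpretation.* A *label* is a function symbol or data variable of the schemas, or an integer constant occurring in s or t. Let H bound the heights of s and t. Take the vector space whose basis consists of the words

> (f₁, j₁)⋯(f_h, j_h) λ,  h ≤ H,

where λ is a label and each j_i is an argument position of the symbol f_i. Let m be its dimension, and let c_λ be the basis vector λ. Interpret a leaf λ by c_λ, and a symbol f by

> f(v₁, …, v_d) = c_f + Σ_j A_{f,j} v_j,

where the A_{f,j} are m × m matrices of distinct indeterminates ξ.

The values of s and t differ. To see this, specialize A_{f,j} to the map that prefixes a basis word with (f, j), giving 0 if the result is too long. A term of height at most H then evaluates to the sum of its labelled paths, and this sum determines the term. Hence some coordinate δ ∈ ℤ[ξ] of the difference is nonzero.

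*Step 2: the loop bodies.* Fix the parameters at a. Each subschema acts on k-tuples of vectors as an affine map. Its linear part is a k × k matrix over the division ring 𝔻 given by Amitsur's theorem.

This linear part does not depend on the counters. Indeed, no bound mentions a counter, and numerals contribute only to the constant part, however they are interpreted.

Let M be the linear part of a loop body. The right subspaces 𝔻ᵏ ⊇ M𝔻ᵏ ⊇ M²𝔻ᵏ ⊇ ⋯ decrease strictly until they become constant. Thus Mᵏ𝔻ᵏ = M^{k+1}𝔻ᵏ, and so

> Mᵏ = M^{k+1} X  (3)

for some matrix X over 𝔻. We regard X as a km × km matrix over ℚ(ξ).

*Step 3: reduction to a finite field.* Let δ′ ∈ ℤ[ξ] be a nonzero common denominator for the finitely many matrices X. Choose an integer point at which δδ′ is nonzero, and a prime π that does not divide its value there. Specialize ξ to this point and reduce modulo π.

Over 𝔽_π the terms s and t still have different values, and (3) still holds. Each M therefore maps the finite set im Mᵏ onto itself, and so permutes it. Choose ℓ ≥ 1 such that

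> M^{k+ℓ} = Mᵏ for every loop body.  (4)

After replacing ℓ by a multiple, the integer constants in s and t are distinct modulo ℓ. Extend their interpretation to all integers so that it depends only on the residue modulo ℓ. Put L = πℓ.

*Step 4: changing the parameters.* Let b be any vector in the cell of a with b ≡ a (mod L), possibly a itself. Every bound e satisfies e(a) ≡ e(b) (mod L).

Moreover, e(a) and e(b) are equal or both at least k. To see this, substitute the coordinates that are smaller than k. What remains is either constant, or a nonconstant polynomial over ℕ in variables that are at least k.

We claim that each subschema defines the same map over 𝔽_π at a and at b, whenever the values of its enclosing counters are congruent modulo ℓ. We use structural induction, for all such b simultaneously. Assignments satisfy the claim by the choice of ℓ, and sequences inherit it.

Consider a loop with bound e. By the induction hypothesis, iteration i is, in both runs, the same map v ↦ Mv + d_i, and d_{i+ℓ} = d_i. Let F_N be the composite of the first N iterations. Then

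> F_N(v) = Mᴺv + F_N(0) and F_{N+L} = F_N ∘ (F_ℓ)^π.

For N ≥ k, equation (4) gives MᴺF_ℓ(v) = Mᴺv + MᴺF_ℓ(0). Applying this π times yields

> Mᴺ(F_ℓ)^π(v) = Mᴺv + π·MᴺF_ℓ(0) = Mᴺv.

Thus F_{N+L} = F_N for all N ≥ k. It follows that F_{e(a)} = F_{e(b)}, which proves the claim.

So P and Q give the same results in our finite algebra at b as at a. These results differ, and therefore P[b] ≠ Q[b]. ∎

### A.4 Depth one

We use two standard facts.

- The set of vectors that count the transitions on paths between two states of a finite automaton is effectively Presburger definable [19, 7].
- Presburger arithmetic has effective quantifier elimination with congruences, and its definable sets are effectively semilinear [7]. In particular, the domain of a definable partial function splits effectively into finitely many definable sets, on each of which the function is affine with rational coefficients.

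Call a formula *conditional* if it is a finite conjunction of implications θ(w) → h(w) = 0, where θ is a Presburger formula and h is a polynomial over ℚ.

**Lemma 4.** Conditional formulas are effectively closed under universal quantification over ℕ.

*Proof.* It suffices to treat ∀i. (θ(w, i) → h(w, i) = 0). Let d bound the degree of h in i. For t = 0, …, d, let f_t(w) be the (t + 1)-st smallest i satisfying θ(w, i), if it exists.

A polynomial of degree at most d with d + 1 roots is zero. The formula therefore holds exactly when h(w, f_t(w)) = 0 for each t at which f_t(w) is defined. Each f_t is Presburger definable. Splitting it into affine pieces and substituting these into h gives a conditional formula. ∎

**Proof of Theorem 5.** Let P and Q have depth at most one. They are then rectangular. For each loop l of either schema, let e_l be its bound, and introduce a new variable N_l for its trip count.

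*Step 1: reading a result backwards.* Associate with each schema a finite automaton. Its states are pairs (κ, t), where κ is a program point and t is a data variable or a subterm of a right-hand side. It has three kinds of moves.

- If t = f(t₁, …, t_d), a move labelled (f, j) leads to (κ, t_j).
- If t is a variable and κ directly follows an assignment z := s, a silent move leads to the point before the assignment. The new term is s if t = z, and t otherwise.
- If t is a variable and κ directly follows loop l or begins its body, there are two silent moves, both keeping t. The move enter_l leads to the end of the body, and exit_l leads to the point before the loop.

A state is *resolved* if t is not a variable or κ is the start of the schema.

For a path, let d_l be its number of enter_l moves. Call the path *consistent with N* if d_l ≤ N_l for every l, with equality whenever exit_l occurs. Since loops are not nested, a path never returns to loop l after exit_l. Hence consistent paths follow the actual execution backwards, and within loop l the current counter value is N_l − d_l.

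By induction on its length, a consistent path from (end, z) to (κ, t) has the following property. Its labels spell a position in the final value of z, and the subterm at that position is the value of t at κ in the current iteration. Conversely, each position is reached by a consistent path that ends in a resolved state, because tracing a variable backwards terminates.

*Step 2: a formula for the correctness set.* For each data variable z, run the automata of P and Q together from (end, z), synchronizing their labelled moves. Fix a pair of resolved states. By the first fact above, we can compute a Presburger formula θ(N, i, i′) stating that this pair is reached by consistent paths with current counter values i and i′. Outside a loop, we take the counter value to be 0.

Two terms differ exactly when some common labelled path leads to different root symbols. For each pair of resolved states we therefore require:

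- ∀i, i′. (θ → h(n, i) − h′(n, i′) = 0), if the states hold numerals ⟨h⟩ and ⟨h′⟩;
- nothing, if their roots are the same function symbol or the same initial variable;
- ∀i, i′. (θ → 1 = 0), in all other cases.

The conjunction of these requirements expresses that the final states are equal. Apply Lemma 4, eliminate the Presburger quantifiers, substitute N_l = e_l(n), and clear denominators. We obtain a formula ψ(n) defining Eq(P, Q). It is a Boolean combination of sign conditions and congruences on polynomials over ℤ.

*Step 3: deciding validity.* We treat each of the finitely many cells separately. Substitute its fixed coordinates into ψ, and let μ be a common multiple of the moduli. Order the monomials in the remaining coordinates lexicographically, with the last coordinate most significant.

Call a point of the cell *generic* if each nonzero polynomial in ψ has there the sign of its leading coefficient. Every residue class of the free coordinates, for any modulus, contains a generic point. To find one, choose the coordinates in order, each sufficiently large compared with the earlier ones.

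At a generic point, the truth of ψ depends only on the residues modulo μ, and it can be computed from them and from the leading coefficients. The algorithm computes these finitely many truth values for every cell, and answers "equivalent" exactly when all are true.

If one of them is false, a generic point with those residues is a counterexample. Conversely, let a be any counterexample, and take L from Theorem 4. The cell of a contains a generic point b ≡ a (mod L). By Theorem 4, b is also a counterexample, so one of the computed truth values is false. ∎
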